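# Three Networks Suffice: A Short Proof of the Complexity of Circuit Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Adolfi, Vilas and Wareham classified the complexity of circuit discovery in multi-layer perceptrons, using about a dozen network constructions. We reprove their classification from three small networks. (1) In the first, the minimal sufficient circuits are the independent sets of a graph plus one large fallback. This yields classical, parameterized, counting and approximation hardness at once. (2) The second has one hidden layer and shows, directly from quantified satisfiability, that finding small globally sufficient circuits is $\Sigma_2^p$-complete. (3) On the third, ablation, clamping, patching, necessity, robustness and sufficient reasons all amount to Hitting Set. Several bounds become stronger along the way.

## 1 Introduction

Circuit discovery seeks a small set of neurons that reproduces a network's behavior, or whose manipulation changes it. Adolfi, Vilas and Wareham (2025), henceforth AVW, formalized these tasks and showed that most are intractable. Their main result is the classification in their Table 4, which includes the $\Sigma_2^p$-completeness of the global sufficient circuit problem. We restate it as Theorem 1.

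**The existing proof.** AVW reduce from Clique, Vertex Cover, Dominating Set, Hitting Set and Minimum DNF Tautology. A typical query needs one network for parameterized hardness and another for inapproximability. Sufficient circuits also need a graph gadget, two L-reductions, and a network with three hidden layers for $\Sigma_2^p$-hardness.

**A shorter route.** We choose networks whose solutions can be described completely in a few lines. Each hardness statement is then read off from the description.

### 1.1 Contributions

- One lemma replaces the Clique and Vertex Cover reductions for sufficient circuits. Their inapproximability no longer depends on the PCP theorem.
- The $\Sigma_2^p$-hardness proof uses one formula for all hidden neurons. It starts from $\exists\forall$ satisfiability, so it does not rely on the hardness of another minimization problem.
- One lemma, with small changes to its network, handles the other six hard queries.

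### 1.2 Overview of results

- We recover the classification. Section 4 states one qualification, about membership in #P.
- Global sufficiency is $\Sigma_2^p$-complete with one hidden layer.
- A smallest sufficient circuit in an $N$-neuron network is NP-hard to approximate within $N^{1-\varepsilon}$.
- W[1]-hardness improves to W[2]-hardness for ablation, clamping and sufficient reasons.

### 1.3 Related work

The closest work is AVW, and we know of no later proof of their classification. We borrow their device of making a network ignore its input, so that local and global queries coincide. Our third network adapts their Hitting Set reduction for necessary circuits. The algorithms in Appendix E are essentially theirs.

Encoding a conjunction by one ReLU appears in Barceló et al. (2020). Creating a gap with an expensive fallback goes back at least to Sahni and Gonzalez (1976). Our selector inputs are akin to the fresh variables with which Liberatore (2005) makes clauses irredundant. Hadad et al. (2026) use a hitting-set duality between circuits and blocking sets to design algorithms. Wurm (2026) and Myrisiotis (2026) prove $\Sigma_2^p$-completeness for different neural problems, namely backdoor triggers and network synthesis.

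## 2 Circuit queries as computational problems

**Model architecture.** A multi-layer perceptron (MLP) $M$ has Boolean inputs, hidden neurons with activation $\mathrm{ReLU}(t)=\max(0,t)$, and rational weights and biases. Consecutive layers are fully connected, with zero weights allowed. An output neuron returns 1 if its pre-activation is positive, and 0 otherwise. A neuron *fires* if its value is positive.

AVW also use the convention that pre-activation 0 gives output 1. Our networks have integer values, so lowering the output bias by 1 adapts them to it.

**Circuits.** *Deleting* a hidden neuron fixes its value to 0. A *circuit* is what remains after deletions that leave every layer nonempty. Its *size* counts all remaining neurons, including inputs and outputs. A circuit $C$ is *sufficient* for $x$ if $C(x)=M(x)$. It is *minimal* if it properly contains no sufficient circuit.

**Query variants.** A *local* query imposes its condition on a given input $x$. A *global* query imposes it on every input. The optimization version asks for a smallest solution.

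**Parameters.** Let $\mathcal P=\{L,U_I,U_O,W,B,u\}$. These are the numbers of layers, inputs and outputs, the largest absolute weight and bias, and the bound on solution size. AVW's other circuit parameters, such as circuit depth and width, are bounded by these.

## 3 Results & Discussion: the complexity of circuit queries

**Theorem 1** (AVW's classification, with some entries strengthened).

**(a)** *The queries defined below have the following complexity. The last column applies to both variants.*

| Query | Local | Global | Parameterized |
|---|---|---|---|
| Sufficient Circuit, minimal or not | NP-complete | $\Sigma_2^p$-complete | W[1]-hard for $\mathcal P$ |
| Ablation, Clamping, Patching | NP-complete | NP-hard, in $\Sigma_2^p$ | W[2]-hard for $\mathcal P$ |
| Necessary Circuit | NP-hard, in $\Sigma_2^p$ | NP-hard, in $\Sigma_2^p$ | W[2]-hard for $\mathcal P\setminus\{B\}$ |
| Robustness | coNP-complete | coNP-complete | coW[2]-hard for $\mathcal P$ |
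| Sufficient Reasons | NP-hard, in $\Sigma_2^p$ | n/a | W[2]-hard for $\mathcal P\setminus\{U_I\}$ |

**(b)** *For every query in the table other than Robustness, there is no constant-factor approximation in polynomial time unless P = NP. There is none in fixed-parameter time, for the listed parameters with $u$ the optimum, unless FPT = W[1].*

**(c)** *Counting sufficient circuits of size at most $u$, minimal or not, is #P-hard, and #W[1]-hard for $\mathcal P$. Counting all minimal sufficient circuits is #P-hard. These statements hold locally and globally. The three local counts are #P-complete under Turing reductions.*

**(d)** *Unless NP ⊆ BPP, none of these hard problems has an algorithm that*

1. *runs in polynomial time and errs on only polynomially many instances of each length,*
2. *runs in polynomial time and is correct with high probability, or*
3. *is always correct and runs in polynomial time with high probability.*

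**(e)** *The local Quasi-Minimal Sufficient Circuit, Quasi-Minimal Patching and Gnostic Neuron problems are solvable in polynomial time. Robustness is fixed-parameter tractable for $|H|$ locally and for $\{|H|,U_I\}$ globally.*

Part (b) also excludes approximation schemes and additive approximations, since additive error $c$ gives ratio at most $1+c$. All proofs are in the Appendix.

### 3.1 Sufficient Circuit

> **Problem 1.** *Input:* $M$, $x$, $u$. *Question:* Is some circuit of size at most $u$ sufficient for $x$?

We give each vertex of a graph a detector that fires when the vertex is kept and all its neighbors are deleted. Whatever is deleted, the firing detectors form an independent set (Appendix B).

For the global problem, we divide the hidden neurons into groups and give each group an input on which only that group can fire. A small circuit must then choose one neuron per group, and these choices form a truth assignment (Appendix C).

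### 3.2 Ablation, Clamping, Patching and Robustness

> **Problem 2 (Ablation, Clamping).** *Input:* $M$, $x$, $u$, and a value for clamping. *Question:* Can the output on $x$ be changed by deleting at most $u$ hidden neurons, or respectively by fixing them to that value?

> **Problem 3 (Patching).** *Input:* $M$, $x$, $y$, $u$. *Question:* Can at most $u$ hidden neurons be fixed to their values on $y$ so that running the network on $x$ gives $M(y)$?

> **Problem 4 (Robustness).** *Input:* $M$, $x$, $u$, a set $H$ of hidden neurons. *Question:* Does every deletion of at most $u$ neurons of $H$ preserve the output on $x$?

Our network is a disjunction of conjunctions. Turning it off means hitting every conjunction (Appendix D).

### 3.3 Necessary Circuit and Sufficient Reasons

> **Problem 5 (Necessary Circuit).** *Input:* $M$, $x$, $u$. *Question:* Does some set of at most $u$ hidden neurons meet every circuit sufficient for $x$?

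> **Problem 6 (Sufficient Reasons).** *Input:* $M$, $x$, $u$. *Question:* Are there $u$ coordinates such that every input agreeing with $x$ on them has output $M(x)$?

Problem 5 must be restricted to hidden neurons, since an output neuron meets every circuit. Both problems are handled by variants of the same network.

### 3.4 Tractable queries

A *quasi-minimal* sufficient circuit is a sufficient circuit together with one neuron whose deletion destroys sufficiency. A quasi-minimal patch is defined likewise, for a given list of inputs. A *gnostic neuron* reaches a given threshold on every input in one list and on no input in another; the task is to find a given number of them. These queries need only polynomially many forward passes (Appendix E).

## 4 Implications, limitations, and future directions

Every hardness result above holds with at most two hidden layers. The global lower bound for sufficient circuits needs only one, which is the fewest for which there is anything to delete.

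**(i) Membership in #P.** AVW state that the local counts of minimal circuits belong to #P itself. Their argument requires a polynomial-time test of minimality, which they do not supply. We prove this membership when "minimal" means that no single neuron can be deleted. For minimality under inclusion we prove only #P-completeness under Turing reductions. Our lower bounds hold under both readings.

**(ii) Imported results.** Like AVW, we use known approximation lower bounds for covering problems. We need them only in Appendix D.

**(iii) Remaining gaps.** We do not close the gaps between NP and $\Sigma_2^p$ in the table.

# Appendix: Definitions, Theorems and Proofs

## A Preliminaries

### A.1 Problems of known complexity

**Independent Set.** Deciding whether a graph has an independent set of size $k$ is NP-hard (Karp, 1972) and W[1]-hard for $k$ (Downey and Fellows, 1999). Counting these sets is #P-hard under Turing reductions (Provan and Ball, 1983) and #W[1]-hard for $k$ (Flum and Grohe, 2004).

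**$\exists\forall$ 3-DNF.** Deciding $\exists y\,\forall z\,\varphi(y,z)$, for $\varphi$ in 3-DNF, is $\Sigma_2^p$-complete (Stockmeyer, 1976).

**Hitting Set.** Let $\mathcal F$ be a nonempty family of nonempty subsets of $V$. Let $\tau$ be the least size of a subset of $V$ meeting all of them.

- Deciding $\tau\le u$ is NP-hard (Karp, 1972) and W[2]-hard for $u$ (Downey and Fellows, 1999).
- There is no polynomial-time constant-factor approximation unless P = NP (Dinur and Steurer, 2014).
- There is none in time $f(\tau)\cdot\mathrm{poly}$, for computable $f$, unless FPT = W[1]. Chen and Lin (2019) prove this for the special case Dominating Set.

### A.2 Membership

A forward pass takes polynomial time, so the upper bounds in (a) follow from the quantifiers in the definitions. The local versions of Problems 1–3 ask for a set of neurons and lie in NP. Their global versions, and Problems 5 and 6, have the form "there is a set such that, for all inputs or circuits, a polynomial-time test succeeds". They lie in $\Sigma_2^p$. A violation of robustness is witnessed by a set and an input, so both versions of Problem 4 lie in coNP.

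Every sufficient circuit contains a minimal one. Hence requiring minimality does not change Problem 1.

Local sufficiency, and minimality under single deletions, are testable in polynomial time. The corresponding counts are therefore in #P. Minimality under inclusion is a coNP predicate. The number of polynomial-length witnesses of any predicate in the polynomial hierarchy is computable in polynomial time with a #P oracle (Toda and Watanabe, 1992). This gives the upper bounds in (c).

### A.3 Constant neurons

A *constant neuron* has bias 1 and zero incoming weights, so its value is 1 unless we intervene on it. If the first hidden layer consists of constant neurons, the input is irrelevant and local and global queries coincide. We give such networks one dummy input.

## B Local and Global Sufficient Circuit

Take a graph $G=(V,E)$ and integers $1\le k\le|V|$ and $\rho\ge1$. Put $u=2k+2$ and $r=\rho u$, and build the following MLP.

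1. **First hidden layer:** constant neurons $a_v$ for $v\in V$, and $p_1,\dots,p_r$.
2. **Second hidden layer:**
$$b_v=\mathrm{ReLU}\Big(a_v-\sum_{w:\,vw\in E}a_w\Big)\quad(v\in V),\qquad q=\mathrm{ReLU}(p_1+\dots+p_r-r+1).$$
3. **Output:** pre-activation $\sum_v b_v+kq-(k-1)$.

The full network outputs 1, because $q=1$. Let $Q$ be the circuit whose hidden neurons are $p_1,\dots,p_r,q$. For an independent set $I$ of size $k$, let $C_I$ be the circuit whose hidden neurons are $a_v,b_v$ for $v\in I$. Then $|C_I|=u$ and $|Q|=r+3>\rho u$.

**Lemma 1.** *The minimal sufficient circuits are exactly $Q$ and the circuits $C_I$.*

*Proof.* Each of these circuits outputs 1, and none contains another. Let $C$ be any sufficient circuit. All its neurons have value 0 or 1. If $q$ fires, then $C$ contains $Q$.

Otherwise, $b_v$ fires for all $v$ in some set $I$ of size $k$. For each such $v$, the neuron $a_v$ is kept and $a_w$ is deleted for every neighbor $w$ of $v$. So $I$ is independent and $C$ contains $C_I$. ∎

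In either case, deleting from $C$ a neuron outside the $Q$ or $C_I$ just found leaves the output at 1. So the lemma also holds for minimality under single deletions.

**Theorem 2.** *Local and global Sufficient Circuit are NP-hard and W[1]-hard for $\mathcal P$, and they satisfy the lower bounds in (b) and (c).*

*Proof.* Fix $\rho$. The construction takes polynomial time, and $L=4$, $U_I=U_O=1$, $W=k$, $B<r$. Thus every parameter is bounded by a function of $k$, and so is the optimum.

By Lemma 1, the optimum is $u$ if $G$ has an independent set of size $k$, and exceeds $\rho u$ otherwise. So an exact algorithm, or even a $\rho$-approximation, decides Independent Set. This gives NP-hardness, W[1]-hardness and (b).

Let $G$ have $i_k$ independent sets of size $k$. By Lemma 1, there are exactly $i_k$ sufficient circuits of size at most $u$, and all are minimal. There are $i_k+1$ minimal sufficient circuits in total. This gives (c). ∎

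*Remark.* Taking $\rho=|V|^c$ gives $N=O(|V|^{c+1})$ neurons. Choosing the constant $c$ large shows that approximation within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.

## C Global Sufficient Circuit ($\Sigma_2^p$-completeness)

**Theorem 3.** *Global Sufficient Circuit is $\Sigma_2^p$-complete, even with one hidden layer and all weights and biases in $\{-2,-1,0,1\}$.*

*Proof.* Membership was shown in A.2. For hardness, take $\exists y\,\forall z\,\varphi(y,z)$, where $y$ has $n\ge1$ variables and $\varphi=T_1\vee\dots\vee T_m$ is in 3-DNF. We may assume that every term $T_j$ is satisfiable.

Form $n+m$ *groups* of terms: a pair $\{y_i,\neg y_i\}$ for each $i$, and a singleton $\{T_j\}$ for each $j$. Build the following MLP.

1. **Inputs:** $y$, $z$, and a *selector* bit $s_g$ for each group $g$. Write $|s|=\sum_g s_g$.
2. **Hidden layer:** for each group $g$ and each term $T$ in it, a neuron
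$$h_{g,T}=\mathrm{ReLU}\big(1-f_T+3s_g-2|s|\big).$$
Here $f_T$ is the number of false literals of $T$, an affine function of $(y,z)$.
3. **Output:** pre-activation $\sum h_{g,T}$.

Choose $u$ to allow $n+m$ hidden neurons.

The offset $3s_g-2|s|$ is 0 if $s=0$. It is 1 if $s_g$ is the only selector on, and at most $-1$ otherwise. Consequently:

- **(i)** If $s=0$, then $h_{g,T}$ fires exactly when $T$ is true.
- **(ii)** If only $s_g$ is on, then only group $g$ can fire. If $g$ is a pair, both its neurons fire for every $(y,z)$. If $g$ is a singleton, its neuron fires for some $(y,z)$.
- **(iii)** If two or more selectors are on, no hidden neuron fires.

By (ii), a globally sufficient circuit keeps a neuron from every group. Within the size bound, it keeps exactly one from each. Circuits of this form correspond to assignments $\alpha$ to $y$: the circuit $C_\alpha$ keeps every $T_j$ and, from each pair, the literal that $\alpha$ makes false.

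By (ii) and (iii), $C_\alpha$ agrees with $M$ whenever $s\ne0$. Now let $s=0$ and apply (i). The network $M$ outputs 1, since $y_1$ or $\neg y_1$ is true. The circuit $C_\alpha$ outputs 1 exactly when $y\ne\alpha$ or $\varphi(y,z)$ holds.

Hence $C_\alpha$ is globally sufficient if and only if $\forall z\,\varphi(\alpha,z)$. ∎

## D Ablation, Clamping, Robustness, Patching, Necessary Circuit and Sufficient Reasons

Given a Hitting Set instance $(V,\mathcal F)$, build the following MLP.

1. **First hidden layer:** constant neurons $a_v$ and $c_v$ for $v\in V$.
2. **Second hidden layer:** for each $S\in\mathcal F$,
$$t_S=\mathrm{ReLU}\Big(1+\sum_{v\in S}(a_v-c_v)\Big).$$
3. **Output:** pre-activation $\sum_S t_S$.

The network outputs 1. It has $L=4$ and $U_I=U_O=W=B=1$; the neurons $c_v$ serve only to keep the biases small. Call a set of hidden neurons a *blocker* if fixing them to 0 makes the output 0. Put $K_S=\{t_S\}\cup\{a_v:v\in S\}$.

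**Lemma 2.** *If $X$ is a hitting set, then $\{a_v:v\in X\}$ is a blocker. Conversely, every blocker meets every $K_S$, and yields in polynomial time a hitting set that is no larger.*

*Proof.* Fixing $\{a_v:v\in X\}$ to 0 gives $t_S=\mathrm{ReLU}(1-|S\cap X|)=0$ for every $S$.

If a set misses $K_S$, then fixing it to 0 leaves $t_S\ge1$, because each $c_v\le1$. So the set is not a blocker. Given a blocker, take $v$ for each $a_v$ in it, and any element of $S$ for each $t_S$ in it. These elements meet every $S$. ∎

**Theorem 4.** *The lower bounds in (a) and (b) hold for Problems 2–6.*

*Proof.* For each minimization query we show that the optimum is $\tau$ and that solutions yield hitting sets that are no larger. The listed parameters other than $u$ stay constant, so all the lower bounds for Hitting Set in A.1 transfer.

**Ablation and Clamping.** Use clamping value 0. Every solution is a blocker. Each blocker $\{a_v:v\in X\}$ is a solution, since it leaves every layer nonempty. Apply Lemma 2.

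**Robustness.** Let $H$ consist of all hidden neurons. The answer is yes exactly when $\tau>u$. This is the complement of Hitting Set, which gives coNP-hardness and coW[2]-hardness.

**Patching.** Let each $a_v$ copy the input bit, and take $y=0$. On $y$, every $a_v$ and $t_S$ is 0, every $c_v$ is 1, and the output is 0. On $x=1$, the network behaves as before. Patching therefore sets the chosen $a_v$ and $t_S$ to 0 and has no effect on the $c_v$. So a set is a solution exactly when it is a blocker after discarding its $c_v$. On the only other input, $x=0=y$, every patch succeeds. Hence the global query has the same solutions.

**Necessary Circuit.** Here $B$ is not a parameter, so replace each $c_v$ by the number 1, absorbed into the biases. Now $t_S$ fires exactly when all of $K_S$ is kept. A circuit is thus sufficient exactly when it contains some $K_S$. The solutions are the sets meeting every $K_S$. These include $\{a_v:v\in X\}$ for each hitting set $X$, and they yield hitting sets as in Lemma 2.

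**Sufficient Reasons.** Remove the $a_v$ and make the $c_v$ the inputs, so that $t_S=\mathrm{ReLU}(1-\sum_{v\in S}c_v)$. This network has one hidden layer. It outputs 0 exactly when the coordinates equal to 1 form a hitting set. Thus the sufficient reasons for the all-ones input are exactly the hitting sets. ∎

*Remark.* AVW also allow input neurons to carry biases and be clamped, and obtain hardness of clamping with one hidden layer in that model. The same follows here by taking the constant neurons as the input layer.

## E Quasi-Minimal Circuits, Gnostic Neurons and Robustness

**Theorem 5.** *Part (e) holds.*

*Proof.* For a quasi-minimal sufficient circuit, delete hidden neurons one at a time. The full network is sufficient, and a network with an empty layer is not. At the first step that loses sufficiency, return the previous circuit and the neuron just deleted.

For a quasi-minimal patch, assume as AVW do that the empty patch fails on some listed input. Patch hidden neurons one at a time. Patching all of them succeeds, so some first step succeeds. Return that patch and the neuron just added.

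For gnostic neurons, evaluate the network on the listed inputs and test each neuron. For robustness, try all $2^{|H|}$ subsets of $H$, and in the global case all $2^{U_I}$ inputs. ∎

## F Probabilistic approximation schemes

**Theorem 6.** *Part (d) holds.*

*Proof.* Each hard problem answers an NP-hard or coNP-hard question. For the counting problems, this question is whether the count exceeds 0, or exceeds 1 in the unbounded case.

An algorithm of type 3 becomes one of type 2 when stopped at its time bound. An algorithm of type 2 gives NP ⊆ BPP.

For type 1, the set of instances on which the algorithm errs is sparse, meaning that it has polynomially many strings of each length. One query to this set corrects the algorithm's answer. If a sparse set is NP-hard under polynomial-time reductions making a bounded number of nonadaptive queries, then P = NP (Ogiwara and Watanabe, 1991). ∎

Section A.2 and Theorems 2–6 together prove Theorem 1.
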